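# When Is an Estimated Warping Function a Diffeomorphism?

Claude

*Autonomous unpublished manuscript*

*Abstract:* The two-step density estimator of Dasgupta, Pati and Srivastava (2017) warps an initial density by a map whose square-root slope is fitted by maximum likelihood with $J$ basis functions. The map is meant to be a diffeomorphism, but the search set contains square-root slopes that change sign. We study when the likelihood rejects them, for the Fourier basis and a positive periodic density of Hölder smoothness $\beta$. For $\beta>1/2$ the transition occurs at $J\asymp n/\log n$. For rougher densities, a sign change can improve the fit however large the sample is. In the worst case this happens for $N^{\min(1,\,2-4\beta)}$ of the dimensions $J\le N$, up to logarithmic factors. At the rate-optimal dimension, the critical smoothness is therefore $1/4$. Above it, the estimated warp is a diffeomorphism for a set of sample sizes of density one. At or below it, this can fail with probability tending to one.

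*Key words and phrases:* density estimation; diffeomorphism; global maximum; Hilbert sphere; sieve estimation; warped density

## 1 Introduction

A convenient way to keep a density estimate nonnegative is to model a square root. Dasgupta, Pati and Srivastava (2017), henceforth DPS, give this idea a geometric form. They transform an initial density $f_p$ on $[0,1]$ into $(f_p\circ\gamma)\dot\gamma$ and represent the warp $\gamma$ by its square-root slope $q$, where $\dot\gamma=q^2$. The likelihood is maximized over a ball of radius $\pi/4$ in a $J$-dimensional tangent space of the Hilbert sphere.

DPS treat every element of this ball as a diffeomorphism. In fact the ball contains functions $q$ that change sign (Proposition 1). At a zero of $q$ the inverse warp is not differentiable and the estimated density vanishes. We ask whether the maximum likelihood estimate avoids such functions.

### 1.1 Square-Root Approaches to Density Estimation

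Likelihood estimation of a root density goes back to Good and Gaskins (1971), and de Montricher, Tapia and Thompson (1975) observed that the sign constraint cannot always be dropped. Without it, the likelihood has many local maxima. For discrete squared linear models, Friedman, Sturmfels and Wiesmann (2025) prove that there is one for each realizable sign pattern, up to a global sign.

The closest work is by Agarwal, Chen and Sarma (2015). For a positive band-limited density and a fixed cut-off, they argue that the all-positive pattern is asymptotically optimal. The algorithms of Agarwal and Agarwal (2026) rely on this.

For a growing dimension, one can combine a Hellinger rate (Wong and Shen, 1995; DPS) with the inequality $\|h\|_\infty^2\le(J+1)\|h\|_2^2$. At best this gives positivity when $J^2/n+J^{1-2\beta}\to0$. It gives nothing for $J\ge\sqrt n$ or for $\beta\le1/2$, and we know of no earlier answer in either range.

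### 1.2 Two Sources of Sign Changes

The paper studies two mechanisms.

1. **Gaps in the Sample**: For $\beta>1/2$, every global maximizer is positive with high probability up to $J\asymp n/\log n$. Beyond that order, the largest gap in the sample forces a sign change.

2. **Roughness at the Cut-off**: If $q$ changes sign, then $|q|$ contains frequencies that are absent from the basis, and these can fit a rough density better. We find the exact exponent for the number of dimensions at which this can pay off.

The following heuristic explains the exponent. A zero costs about $1/J$ in average log-likelihood. Consider a wave of amplitude $J^{-\beta}$ on an arc of length $1/H$, with frequency about $H$ above the cut-off. Capturing it gains about $J^{-2\beta}/H$, which exceeds the cost when $H\lesssim J^{1-2\beta}$. There is room for $H$ such waves, and each serves $H$ cut-offs, giving $J^{2-4\beta}$ in all.

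Section 2 sets up the framework. Section 3 treats $\beta>1/2$, and Section 4 treats rougher densities. Proofs are collected in Section 5 (Supplementary Materials).

## 2 Framework

Identify the endpoints of $[0,1]$ to obtain the circle $\mathbb T$. Let $X_1,\dots,X_n$ be independent with density $p_0$, law $P_0$ and distribution function $F_0$. The empirical versions are $\mathbb P_n$ and $F_n$, and $\|\cdot\|$ is the $\mathbb L^2$ norm.

Let $J=2d$, and let $V=V_d$ be the space of real trigonometric polynomials of degree at most $d$. Write $\Pi$ for the orthogonal projection onto $V$, and $\Pi^\perp=I-\Pi$.

### 2.1 The Set of Warping Functions

With the Fourier basis, the exponential map at the constant function $1$ sends the closed tangent ball of radius $\varrho$ onto
$$\mathscr Q_J=\Big\{q\in V:\ \|q\|=1,\ \int q\ge\cos\varrho\Big\}.$$
DPS take $\varrho=\pi/4$. We allow any fixed $\varrho\in(0,\pi/2]$. For a unit vector $q\in\mathbb L^2$, put
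$$\gamma_q(x)=\int_0^xq^2,\qquad f_q=(f_p\circ\gamma_q)\,q^2,\qquad \ell_n(q)=\mathbb P_n\log f_q .$$
A *maximizer* $\hat q$ always means a global maximizer of $\ell_n$ over $\mathscr Q_J$.

**Proposition 1.** *The map $\gamma_q$ is a diffeomorphism for all $q\in\mathscr Q_J$ if and only if $\varrho<\arctan J^{-1/2}$.*

**Proof**: Write $q=\cos\theta+v\sin\theta$, where $0\le\theta\le\varrho$ and $v\in V$ has mean zero and norm one. The least possible value of $v(x)$ is $-\sqrt J$. $\Box$

Let $F_p$ be the distribution function of $f_p$, and define
$$\gamma_0=F_p^{-1}\circ F_0,\qquad q_0=\sqrt{\dot\gamma_0},\qquad m=f_p\circ\gamma_0 .$$
Then $p_0=mq_0^2$. The following is assumed throughout.

**Assumption A.** The density $p_0$ is strictly positive and Hölder of order $\beta\in(0,1]$ on $\mathbb T$. The initial density $f_p\in C^2[0,1]$ is nonrandom and strictly positive, with $f_p(0)=f_p(1)$. Also, $\int q_0>\cos\varrho$.

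Thus $m$ is Lipschitz and $q_0$ is $\beta$-Hölder on $\mathbb T$. Positive constants $c,C$ may depend on $p_0,f_p,\varrho$ and may change from line to line. With $q_1=\Pi q_0$ and $r=q_0-q_1$, the Jackson and Lebesgue inequalities give $\|r\|_\infty\le CJ^{-\beta}\log J$.

### 2.2 An Auxiliary Concave Problem

Divide $\mathbb T$, starting at $0$, into $2J$ equal arcs, called *cells*. Put $b=\|p_0\|_\infty/J$. Obtain $\mu$ from $\mathbb P_n$ by scaling the mass in each cell down to $b$ whenever it exceeds $b$.

Fix a smooth nonincreasing function $\omega$ on $\mathbb R$, bounded together with its first two derivatives, such that $\omega(t)=1/t$ for $t\ge\frac12\min q_0$. Let $g\in V$ be the unique function for which the signed measure
$$\eta=\omega(g)\,\mu-mg\,dx\quad\text{satisfies}\quad\eta(w)=0\ \text{ for all }w\in V.\tag{2.1}$$
This is the score equation of a strictly concave, coercive maximization problem.

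Let $K$ have Fourier coefficients $\kappa(j/d)$, where $\kappa$ is a fixed smooth even function, equal to $1$ on $[-3/2,3/2]$ and supported in $[-2,2]$. Then
$$|K(x)|+|K'(x)|/J\le CJ(1+J|x|)^{-3}.$$
The function $\xi=K*\eta$ lies in $V_{2d}$ and is orthogonal to $V$. Write $\bar g=Eg$ and $g^\circ=g-\bar g$, and define $\bar\xi,\xi^\circ$ likewise.

For a function $s$ with values $\pm1$, define $A_sw=\Pi^\perp(sw)$ for $w\in V$. This is the part of $sw$ that the basis cannot represent. For $1\le k\le2J$, let $\mathscr S_k$ consist of those $s$ that are constant on cells and have at most $2k$ jumps.

## 3 Asymptotic Analysis and the Dimension Threshold

The first lemma shows that $g$ concentrates as well as a linear estimator does.

**Lemma 1.** *Let $J$ be large and $J/n$ small.*

*(a) For every $h\in\mathbb L^2$, both $Ee^{\langle g^\circ,h\rangle}$ and $Ee^{\langle\xi^\circ,h\rangle}$ are at most $e^{C\|h\|^2/n}$.*

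*(b) The measure $E\eta$ has density $\bar\eta=p_0\,\omega(\bar g)-m\bar g+\zeta$, where $\|\zeta\|_\infty\le CJ/n$. Moreover,*
$$\|\bar g-q_1\|+\|\bar\eta-2mr\|\le C\big(\|\Pi(mr)\|+\|r\|_\infty^2+J/n\big).\tag{3.1}$$

The second lemma reduces the comparison of all sign patterns to two deterministic conditions.

**Lemma 2.** *Let $\epsilon$ be sufficiently small, $J$ large and $J\log n\le\epsilon^2n$. Suppose that*
$$\|\bar g-q_0\|_\infty\le\epsilon,\tag{3.2}$$
$$|\langle\bar\xi,A_sw\rangle|\le\epsilon\sqrt{k/J}\,\big(\|A_sw\|+\|w\|/J\big)\quad\text{for all }k,\ s\in\mathscr S_k,\ w\in V.\tag{3.3}$$
*Then, with probability at least $1-n^{-2}$, every maximizer satisfies $\|\hat q-q_0\|_\infty\le C\sqrt\epsilon$.*

**Theorem 1.** *(i) Let $\beta>1/2$. For every $\epsilon>0$ there are $c_1,J_0>0$ such that, for $J_0\le J\le c_1n/\log n$,*
$$P\big(\|\hat q-q_0\|_\infty\le\epsilon\ \text{ for every maximizer }\hat q\big)\ge1-n^{-2}.\tag{3.4}$$

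*(ii) Let $\beta>0$. There is $C_1$ such that, if $J\ge C_1n/\log n$ and $J=o(n)$, then every maximizer changes sign with probability tending to one.*

For $\epsilon<\min q_0$, the event in (3.4) implies that the estimated warp is a diffeomorphism. By a union bound, part (i) also covers any data-driven choice of $J$ within its range, with failure probability at most $1/n$.

## 4 Extension to Rough Densities

For rough densities, what matters is the local content of $r$ at the cut-off frequency. We measure it by
$$[f]_d=\sup_{I}|I|^{-1/2}\Big|\int_If(x)e^{2\pi idx}\,dx\Big|,$$
where the supremum is over all arcs.

**Lemma 3.** *Let $J$ be large, $f$ real and bounded, and $w\in V$. If $s$ is a step function with values $\pm1$ and at most $2k$ jumps, then*
$$|\langle f,A_sw\rangle|\le C\sqrt k\,(\log J)^3\big([f]_d+J^{-1/2}\|f\|_\infty\big)\big(\|A_sw\|+\|w\|/J\big).$$

**Theorem 2.** *Let $1/4<\beta\le1/2$. The deterministic set*
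$$\mathscr B=\{J=2d:\ [r]_d>J^{-1/2}(\log J)^{-4}\}$$
*has at most $CN^{2-4\beta}(\log N)^{22}$ elements up to $N\ge2$. For every $\epsilon>0$ there are $c_1,J_0>0$ such that (3.4) holds whenever $J\notin\mathscr B$ and $J_0\le J\le c_1n^{2/3}$.*

The exponent $2-4\beta$ cannot be improved.

**Theorem 3.** *Let $0<\beta\le1/2$, $l>0$ and $f_p\equiv1$. There are a density $p_0$ satisfying Assumption A and an infinite set $\mathscr B'$ of even integers with the following properties.*

*(i) For large $N$, the set $\mathscr B'$ has at least $cN^{\min(1,\,2-4\beta)}$ elements up to $N$. If $\beta\le1/4$, it contains every large even integer.*

*(ii) As $J\to\infty$ in $\mathscr B'$, every maximizer changes sign with probability tending to one, uniformly over all $n$ with $J\le l\,n^{1/(2\beta+1)}$.*

We now specialize to the order of $J$ used by DPS.

**Corollary 1.** *Let $J=2\lceil l\,n^{1/(2\beta+1)}\rceil$ for a fixed $l>0$.*

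1. *If $\beta>1/2$, then almost surely the estimated warp is a diffeomorphism for all large $n$.*
2. *If $1/4<\beta\le1/2$, the same holds outside a deterministic set of sample sizes of density zero. In general that set cannot be taken finite.*
3. *If $\beta\le1/4$ and $f_p\equiv1$, there is a $p_0$ for which the probability of obtaining a diffeomorphism tends to zero.*

The constants in Theorem 1 are not matched, and the logarithmic factor in Theorem 2 is not optimized. We do not know whether Theorem 2 extends beyond $J\asymp n^{2/3}$. Other bases and data-dependent initial estimates are not covered.

---

**SUPPLEMENTARY MATERIALS**

## 5 Theoretical Results

Symbols introduced within a proof are local to it. We use two published concentration inequalities.

**(C1)** (Boucheron, Lugosi and Massart, 2003.) Let $Z$ be a function of independent variables. Let $Z_i$ be its value when the $i$th variable is replaced by an independent copy, and let $E'$ average over the copies. If $\sum_iE'(Z-Z_i)^2\le v$ surely, then $P(|Z-EZ|>t)\le2e^{-t^2/(4v)}$.

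**(C2)** (Hsu, Kakade and Zhang, 2012.) Let $Y$ be a finite-dimensional random vector with $Ee^{\langle Y,h\rangle}\le e^{v\|h\|^2/2}$ for all $h$. If $B$ is a linear contraction, then $\|BY\|^2\le v(2\|B\|_{\rm HS}^2+3t)$ with probability at least $1-e^{-t}$.

### 5.1 Preliminary Estimates

For absolutely continuous $h$, summing over cells gives
$$\sum_I\sup_Ih^2\le2J\|h\|^2+2\|h\|\,\|h'\|.\tag{5.1}$$
For $h\in V_{2d}$ this is at most $CJ\|h\|^2$, so $\int h^2d\mu\le C\|h\|^2$.

Define
$$\|h\|_*=\|h\|_1+J^{-1}\operatorname{Var}(h),\qquad\phi(t)=t-\log(1+t),\qquad M(q)=\mathbb P_n\log q^2-\int mq^2,$$
where Var denotes total variation.

Suppose $J\log n\le\epsilon^2n$, with $\epsilon$ small. By Bernstein's inequality and a union bound over a grid, with probability at least $1-n^{-4}$ every subarc $I$ of a cell satisfies $|(\mathbb P_n-P_0)(I)|\le C\epsilon/J$. Integrate by parts on each cell, and apply the Dvoretzky–Kiefer–Wolfowitz inequality. With probability at least $1-n^{-3}$, we obtain
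$$\mu=\mathbb P_n,\qquad|(\mathbb P_n-P_0)h|\le C\epsilon\|h\|_*\ \text{ for all }h,\qquad\|F_n-F_0\|_\infty\le C\epsilon J^{-1/2}.\tag{5.2}$$

Suppose also that $\|g-q_0\|_\infty\le C\epsilon$. Then $\eta=g^{-1}\mathbb P_n-mg\,dx$. Since $\|g'\|_\infty\le CJ$,
$$|\eta(h)|\le C\epsilon\|h\|_*,\qquad\|\xi\|_\infty\le C\epsilon.\tag{5.3}$$
For any $q$, with $u=|q|-g$, direct expansion gives
$$M(g)-M(q)=-2\eta(u)+\int mu^2+2\,\mathbb P_n\phi(u/g).\tag{5.4}$$

**Proposition 2.** *Let $g\in V$ satisfy $c\le g\le C$. Let $q\in V$ be nonzero and have zeros in exactly $k$ closed cells, and put $u=|q|-g$. Then*
$$k\le CJ\|u\|^2,\qquad\|u'\|\le CJ\|u\|,\qquad\big\||q|-K*|q|\big\|_*\le C\|u\|^2 .$$

**Proof**: Let $\sigma=\operatorname{sgn}q$. We have $q=\sigma g+\sigma u$ and $q'=K'*q$. Hence each $w\in\{q,\,q'/J\}$ splits as $w_1+w_2$, with $\|w_1\|_\infty\le C$ and $\|w_2\|\le C\|u\|$.

Use this splitting for $q'/J$. In a cell $I$ containing a zero, take a subarc of length $\theta/J$ that contains it. On this subarc, $|q|\le C\theta+\sqrt J\|1_Iw_2\|$. For a small fixed $\theta$, it follows that $\|1_Iw_2\|^2+\|1_Iu\|^2\ge c/J$. Summing proves the first bound.

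For $w\in V$, put
$$Tw(x)=\sigma(x)w(x)-K*(\sigma w)(x)=\int K(x-y)\{\sigma(x)-\sigma(y)\}w(y)\,dy.$$
The function $\rho(x)=\int|K(x-y)|\,|\sigma(x)-\sigma(y)|\,dy$ is at most $C(1+J\operatorname{dist}(x,\{q=0\}))^{-2}$. Thus $\|\rho\|_1+\|\rho\|^2\le Ck/J\le C\|u\|^2$. For both choices of $w$,
$$\|Tw\|_1\le\int\rho|w|\le C\|u\|^2,\qquad\|Tw\|\le C\|\rho\|+C\|w_2\|\le C\|u\|.$$
Finally, $Tq=|q|-K*|q|$ has derivative $Tq'$, and $u'=K'*u+Tq'$. $\Box$

The next proposition isolates the effect of the initial density. For unit $q\in\mathbb L^2$, put $\psi=\log f_p$, $\Delta_q=\gamma_q-\gamma_0$ and
$$R(q)=P_0\{\psi(\gamma_q)-\psi(\gamma_0)-\psi'(\gamma_0)\Delta_q\}.$$
Since $\psi\in C^2$,
$$|R(q)-R(\tilde q)|\le C(\|\Delta_q\|_\infty+\|\Delta_{\tilde q}\|_\infty)\|\Delta_q-\Delta_{\tilde q}\|_\infty.\tag{5.5}$$

**Proposition 3.** *For unit $q\in\mathbb L^2$, we have $\mathrm{KL}(p_0,f_q)\ge c\||q|-q_0\|^2$ and*
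$$\ell_n(q)=\mathrm{const}+M(q)+R(q)+(\mathbb P_n-P_0)\psi(\gamma_q).\tag{5.6}$$
*There is a function $G$ with bounded second derivative, $G(1)=G'(1)=0$ and $G(t)\le\phi(t^2-1)$, such that every such $q$ satisfies*
$$R(q)\le P_0G(|q|/q_0)-c\||q|-q_0\|^2.\tag{5.7}$$

**Proof**: Let $h=\|\sqrt{f_q}-\sqrt{p_0}\|$, so that $h^2\le\mathrm{KL}(p_0,f_q)$. The distribution function of $f_q$ is $F_p\circ\gamma_q$, whence $\|\Delta_q\|_\infty\le Ch$. Since $|q|=(f_q/f_p\circ\gamma_q)^{1/2}$, we obtain $\||q|-q_0\|\le Ch$.

Next, $P_0\{\psi'(\gamma_0)\Delta_q\}=\int m'\Delta_q=1-\int mq^2$. This proves (5.6), and also
$$\mathrm{KL}(p_0,f_q)=P_0\phi(q^2/q_0^2-1)-R(q).$$
Apply this identity and the first bound to $\tilde q=\{(1-\theta)q^2+\theta q_0^2\}^{1/2}$, with $0<\theta\le1/2$. We have $|\tilde q-q_0|\ge\frac14\big||q|-q_0\big|$, while (5.5) gives $|R(\tilde q)-R(q)|\le C\theta\||q|-q_0\|^2$. For a small fixed $\theta$, (5.7) follows with $G(t)=\phi((1-\theta)(t^2-1))$. $\Box$

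### 5.2 Proof of Lemma 1

Replace $X_i$ by an independent copy, obtaining $\mu_i,g_i,\eta_i$. Put $\nu_i=\mu_i-\mu$ and $\delta_i=g_i-g$.

In a cell containing $t$ observations, each has weight $a_t=\min(1/n,b/t)$. Deleting one changes $\mu$ by at most $2a_t$ in total variation, and $ta_t^2\le b/n$. An insertion changes $\mu$ by at most $2/n$, and it falls in a given cell with probability at most $C/J$. By (5.1),
$$\sum_iE'\Big(\int|h|\,d|\nu_i|\Big)^2\le C\|h\|^2/n,\qquad h\in V_{2d}.\tag{5.8}$$
We also have
$$\eta_i(h)-\eta(h)=\int\omega(g_i)h\,d\nu_i+\int\{\omega(g_i)-\omega(g)\}h\,d\mu-\int m\delta_ih .$$
The left side vanishes for $h=\delta_i$. Since $\omega$ is nonincreasing, this gives $c\|\delta_i\|^2\le C\|\delta_i\|_\infty/n$, and so
$$\|\delta_i\|\le C\sqrt J/n,\qquad\|\delta_i\|_\infty\le CJ/n.\tag{5.9}$$

The form $B(v,h)=\int mvh-\int\omega'(g)vh\,d\mu$ is bounded and coercive on $V_{2d}$, uniformly in the sample. Define
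$$e_i(h)=\eta_i(h)-\eta(h)+B(\delta_i,h),\qquad S=\sup_{\|h\|\le1}\sum_iE'\langle\delta_i,h\rangle^2<\infty .$$
Taylor's formula gives $|e_i(h)|\le C\int|h|\,d|\nu_i|+C\int\delta_i^2|h|\,d\mu$. Cauchy–Schwarz and (5.9) give
$$\Big(\int\delta_i^2|h|\,d\mu\Big)^2\le\frac{CJ}{n^2}\int\delta_i^2h^2\,d\mu .$$
Since $\sum_iE'\delta_i(x)^2\le(J+1)S$ for every $x$, we conclude from (5.8) that
$$\sum_iE'e_i(h)^2\le C\big(1/n+J^2S/n^2\big)\|h\|^2,\qquad h\in V_{2d}.$$

For $h\in V$ we have $e_i(h)=B(\delta_i,h)$. Coercivity therefore yields $S\le C(1/n+J^2S/n^2)$, so $S\le C/n$ when $J/n$ is small. It follows that $\sum_iE'\{\eta_i(h)-\eta(h)\}^2\le C\|h\|^2/n$ on $V_{2d}$. Now (C1) proves (a), because $\langle\xi,h\rangle=\eta(K*h)$. With $\omega$ and $b$ fixed, this argument uses only the upper bound on the sampling density and the two-sided bounds on $m$.

For (b), exchangeability shows that $E\{\omega(g)\mu\}$ has density
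$$p_0(x)\,E\{na\,\omega(g(x))\mid X_1=x\},$$
where $a$ is the weight of $X_1$. By Chebyshev's inequality, $na=1$ except with probability $O(J/n)$. By (5.9), removing the conditioning costs $O(J/n)$. By (a), the variance of $g(x)$ is $O(J/n)$, so $E\omega(g(x))=\omega(\bar g(x))+O(J/n)$. This proves the formula for $\bar\eta$.

Put $w=\bar g-q_1$. Since $p_0/q_1-mq_1=2mr+mr^2/q_1$,
$$\bar\eta=2mr-\tilde m\,w+O(\|r\|_\infty^2+J/n)\tag{5.10}$$
uniformly, for a function $\tilde m$ with $m\le\tilde m\le C$. Pairing with $w$ and using $\langle\bar\eta,w\rangle=0$ proves (3.1). $\Box$

### 5.3 Proof of Lemma 2

**Step 1: Uniform control over sign patterns.** The trace norm of $A_s$ is at most $Ck\log J$ for $s\in\mathscr S_k$. This logarithm is familiar from time and frequency limiting (Landau and Widom, 1980), and we give a direct proof.

It suffices to treat $\Pi^\perp1_E\Pi$ for an arc $E$. In the Fourier basis, this is a sum of four blocks. Up to constants and diagonal unitary factors, each block is
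$$\frac1{i+j+1}=\int_0^1t^it^j\,dt,\qquad i\ge0,\quad0\le j\le J.$$
As an integral of rank-one matrices, it has trace norm at most
$$\int_0^1(1-t^2)^{-1/2}\min\{J+1,(1-t^2)^{-1}\}^{1/2}dt\le C\log J .$$

The singular value decomposition now gives $A_s=B_1^*B_2$, where $B_1,B_2$ are contractions with $\|B_j\|_{\rm HS}^2\le Ck\log J$. Also, $\#\mathscr S_k\le n^{Ck}$. Apply Lemma 1(a), (C2) with $t=Ck\log n$, and a union bound. With probability at least $1-n^{-3}$, for all $k$ and $s\in\mathscr S_k$,
$$\|B_1\xi^\circ\|+\|B_2(sg^\circ)\|\le C\epsilon\sqrt{k/J},\qquad|\langle\xi^\circ,A_s(s\bar g)\rangle|\le C\epsilon\sqrt{k/J}\,\|A_s(s\bar g)\|.\tag{5.11}$$
Here $A_s$ is extended to $\mathbb L^2$ as $\Pi^\perp s\Pi$.

A union bound over $CJ$ equally spaced points likewise gives $\|g^\circ\|_\infty\le C\epsilon$. We work on the event, of probability at least $1-n^{-2}$, on which these bounds and (5.2)–(5.4) hold. Fix a unit $q\in V$ and put $u=|q|-g$.

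**Step 2: The linear term.** We claim that
$$|\eta(u)|\le C\epsilon\|u\|^2.\tag{5.12}$$
If $q$ has no zero, then $u\in V$ and $\eta(u)=0$. Otherwise, let $k\ge1$ count the closed cells containing zeros. Set $s=1$ on those cells and $s=\operatorname{sgn}q$ elsewhere. Then $s\in\mathscr S_k$. Proposition 2 and $|q|\le C+|u|$ give
$$\sqrt{k/J}\le C\|u\|,\qquad\big\||q|-sq\big\|_1\le C\|u\|^2,\qquad\|A_sq\|\le\|sq-g\|\le C\|u\|.$$
Now decompose
$$\eta(u)=\eta(|q|-K*|q|)+\langle\xi,|q|-sq\rangle+\langle\bar\xi,A_sq\rangle+\langle\xi^\circ,A_sq\rangle .$$
The first three terms are $O(\epsilon\|u\|^2)$ by Proposition 2, (5.3) and (3.3).

For the fourth, write $q=s\bar g+z$, where $z=sg^\circ+(q-sg)$. Then $\|B_2z\|\le C\|u\|$, and hence $\|A_s(s\bar g)\|\le\|A_sq\|+\|B_2z\|\le C\|u\|$. The two bounds in (5.11) prove (5.12).

**Step 3: The integrated error of $g$.** Let $x$ be a cell endpoint, and put $s=2\cdot1_{[0,x)}-1$. Since $\eta(g)=0$,
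$$2\Big\{\mathbb P_n[0,x)-\int_0^xmg^2\Big\}=\eta(sg)=\eta\big(sg-K*(sg)\big)+\langle\xi,A_sg\rangle .$$
The kernel calculation in Proposition 2 gives $\|sg-K*(sg)\|_*\le C/J$; the two jumps add only $O(1)$ to the variation. By (5.3), (3.3) and (5.11), the right side is $O(\epsilon J^{-1/2})$. Use (5.2), extend the bound within cells, and integrate by parts against $1/m$. This gives
$$\sup_x\Big|\int_0^x(g^2-q_0^2)\Big|\le C\epsilon J^{-1/2}.\tag{5.13}$$

**Step 4: Comparison of likelihoods.** Put $t=|q|/g$ and $T=\|u\|+J^{-1/2}$. We have
$$2\phi(t-1)=\phi(t^2-1)-(t-1)^2\ge h:=G(t)-(t-1)^2 .$$
Here $|h|\le Cu^2$ and $|h'|\le C|u|(|u'|+J|u|)$, so $\|h\|_*\le C\|u\|^2$ by Proposition 2. Also, $\int mu^2-P_0(t-1)^2=O(\epsilon\|u\|^2)$. Thus (5.2), (5.4) and (5.12) give
$$M(g)-M(q)\ge P_0G(t)-C\epsilon\|u\|^2.\tag{5.14}$$

Let $q^\dagger=q_0t/\|q_0t\|$, and note that
$$q_0^2t^2-q^2=(q_0^2-g^2)+(q_0^2/g^2-1)(q^2-g^2).$$
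By (5.13), the indefinite integral of this function is $O(\epsilon T)$. Therefore
$$\|\Delta_{q^\dagger}-\Delta_q\|_\infty+\|q^\dagger/q_0-t\|\le C\epsilon T,\qquad\|\Delta_q\|_\infty\le CT.$$
Applying (5.7) to $q^\dagger$ and using (5.5), we get
$$R(q)\le P_0G(t)-c\|u\|^2+C\epsilon T^2.\tag{5.15}$$

Now let $g_*=g/\|g\|$, which lies in $\mathscr Q_J$ for small $\epsilon$. Since $\eta(g)=0$, we have $\int mg^2=1$, and so $M(g)-M(g_*)=\phi(\|g\|^{-2}-1)$. By (5.13), this quantity and $R(g_*)$ are both $O(\epsilon^2/J)$. Integration by parts gives
$$\big|(\mathbb P_n-P_0)\{\psi(\gamma_q)-\psi(\gamma_{g_*})\}\big|\le C\|F_n-F_0\|_\infty\|q^2-g_*^2\|_1\le C\epsilon T^2 .$$
Combining these bounds with (5.6), (5.14) and (5.15) yields
$$\ell_n(g_*)-\ell_n(q)\ge c\|u\|^2-C\epsilon/J .$$

A maximizer therefore has $\|u\|^2\le C\epsilon/J$. By Proposition 2 it has no zero, and it is positive because $\int\hat q\ge0$. Hence $u\in V$ and $\|u\|_\infty\le\sqrt{J+1}\,\|u\|\le C\sqrt\epsilon$. $\Box$

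### 5.4 Proof of Theorem 1

**Part (i).** We verify (3.2) and (3.3). Let $t$ be a positive multiple of the cell length $1/(4d)$. Translating both $p_0$ and $m$ by $t$ translates $\bar g$ and $\bar\xi$ by $t$. We make these two changes separately.

Testing (2.1) with $g$ gives $\|g\|\le C$. By monotonicity, translating $m$ then changes $g$, and hence $\xi$, by $O(t)$ in $\mathbb L^2$, for every sample.

To translate the density, use the path $p_z=p_0+z\{p_0(\cdot+t)-p_0\}$, $0\le z\le1$. Let $Z$ be $\langle g,h\rangle$ or $\langle\xi,h\rangle$, with $\|h\|=1$. Its variance under $p_z$ is at most $C/n$ by Section 5.2. The Fisher information of the sample along the path is at most $Cnt^{2\beta}$. The Cramér–Rao inequality gives $|\partial_zE_zZ|\le Ct^\beta$. Consequently,
$$\|\bar g(\cdot+t)-\bar g\|+\|\bar\xi(\cdot+t)-\bar\xi\|\le Ct^\beta.\tag{5.16}$$

The frequencies of $\bar\xi$ satisfy $d<|j|\le2d$. Taking $t=1/(4d)$ gives $\|\bar\xi\|\le CJ^{-\beta}=o(J^{-1/2})$, which proves (3.3) for large $J$.

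For $1\le D\le d$, choose an admissible $t\in[1/(8D),1/(4D)]$. By (5.16), the Fourier coefficients of $\bar g$ with $D\le|j|<2D$ have $\ell^2$ norm at most $CD^{-\beta}$. The same bound holds for $q_0$, for every $D$. Summing over dyadic blocks,
$$\|\bar g-q_0\|_\infty\le C\sqrt D\,\|\bar g-q_0\|+CD^{1/2-\beta}.$$
By (3.1), $\|\bar g-q_0\|\to0$ as $J\to\infty$, uniformly over $J\le n/\log n$. This proves (3.2), and Lemma 2 applies.

**Part (ii).** Put $\Lambda=J\log n/n$. All statements below hold with probability tending to one.

*Step 1: Consistency.* Define
$$\epsilon_n^2=\sum_j\frac{|(\mathbb P_n-P_0)e^{2\pi ijx}|^2}{1+j^2/J^2}.$$
Then $E\epsilon_n^2\le CJ/n\to0$, and $|(\mathbb P_n-P_0)h|\le\epsilon_n(\|h\|+\|h'\|/J)$ for smooth periodic $h$.

For fixed $\theta>0$, put $\tilde q=\{(q^2+\theta)/(1+\theta)\}^{1/2}$. Apply the last bound to $\log\tilde q^2$, and use $\operatorname{Var}\psi(\gamma_{\tilde q})\le C$. Uniformly over $q\in\mathscr Q_J$,
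$$\ell_n(q)\le P_0\log f_{\tilde q}+C\theta+o_P(1).$$
On the other hand, $\ell_n(q_1/\|q_1\|)\to P_0\log p_0$ in probability. Since $\theta$ is arbitrary, Proposition 3 gives $\||\hat q|-q_0\|\to0$ in probability, uniformly over maximizers.

*Step 2: The score equation.* Suppose that a maximizer $q$ is nonnegative. By Step 1, a fixed neighborhood of $q$ in the unit sphere of $V$ lies in $\mathscr Q_J$. Extend $\ell_n$ to nonzero functions by normalization. For $\|w\|\le1/2$, Taylor's formula gives
$$\ell_n(q+w)-\ell_n(q)=2\,\mathbb P_n\log|1+w/q|-2\int\hat m\,qw+O(\|w\|^2),\tag{5.17}$$
where $\hat m(y)=1+\mathbb P_n\{\psi'(\gamma_q)(\gamma_q-1_{[y,1]})\}$. By Step 1 and the identity $p_0\psi'(\gamma_0)=m'$, we have $\hat m\to m$ uniformly. In particular, $c\le\hat m\le C$. The positive measure $\nu=q^{-1}\mathbb P_n$ satisfies
$$\nu(w)=\int\hat m\,qw,\qquad w\in V.\tag{5.18}$$

For an integer $1\le l\le d$, put $a=\lfloor d/l\rfloor+1$ and
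$$T_l(x)=\Big(\frac{\sin\pi ax}{a\sin\pi x}\Big)^{2l}\in V.$$
Then $0\le T_l\le\min\{1,(l/(J|x|))^{2l}\}$. Bernstein's inequality gives $T_l\ge1/2$ for $|x|\le1/(2\pi J)$.

Let $B=\max q\le\sqrt{J+1}$. Testing (5.18) with translates of $T_1$ shows that $\nu(I)\le CB/J$ for every arc of length $1/(2J)$.

*Step 3: A bound on $B$.* Let $w$ be the translate of $BT_1$ centered at a maximum of $q$. Then $\int\hat m\,qw\ge cB^2/J$ and $\|w\|^2\le CB^2/J$. For a small fixed $t_0$, global optimality and (5.17) give
$$ctB^2/J\le-\mathbb P_n\log|1-tw/q|,\qquad0\le t\le t_0 .$$
For $z\ge0$, the average of $-\log|1-tz|$ over this range is at most $C\min(1,z)$. Moreover, every cell contains at most $C\log n$ observations. Averaging and summing over cells, we find
$$B^2\le C\sum_{j\ge1}\min(\Lambda,B^2/j^2)\le CB\sqrt\Lambda .$$
Thus $B^2\le C\Lambda$.

*Step 4: The largest gap.* Now define $\theta$ by $\log(1/(4\theta))=16\pi(\pi+1)$. The circular spacings of the points $F_0(X_i)$ are normalized independent exponentials, the largest of which exceeds $\frac12\log n$. Given its position and value, the others are independent and stochastically smaller than standard exponentials. Hence, after moving the origin, there is an empty arc $(-D,0)$ with $D=c\log n/n$, while
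$$\mathbb P_n[0,\theta D]\ge cD.\tag{5.19}$$

For $3/J\le t\le D/2$, test (5.18) with $T_l(\cdot+t)$, where $l=\lfloor Jt/3\rfloor$. Since $q\ge0$ and $|q'|\le\pi JB$,
$$\frac{c\,q(-t)^2}{BJ}\le\frac{CB}J\sum_{j\ge0}\Big(\frac l{3l+j/2}\Big)^{2l}\le\frac{CB}J\,9^{-l}.$$
Thus $\log\{q(-t)/B\}\le-Jt/4$ for $C/J\le t\le D/2$. For large $\Lambda$, this range contains $[2\theta D,D/2]$.

The function $e^{i\pi Jz}q(z)/B$ is analytic and bounded by one in the upper half-plane. By Poisson's inequality and conjugate symmetry, for $|z|\le2\theta D$,
$$\log\frac{|q(z)|}B\le|\operatorname{Im}z|\Big(\pi J-\frac1\pi\int_{2\theta D}^{D/2}\frac{Jt/4}{4t^2}\,dt\Big)=-J|\operatorname{Im}z| .$$
The sub-mean-value inequality on circles of radius $\theta D$ now gives $q\le Be^{-c\Lambda}$ on $[0,\theta D]$. By (5.19),
$$cD\le\int_{[0,\theta D]}q\,d\nu\le CB^2e^{-c\Lambda}D\le C\Lambda e^{-c\Lambda}D .$$
This is impossible for large $\Lambda$. No maximizer is therefore nonnegative. Since $\int\hat q\ge0$, every maximizer changes sign. $\Box$

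### 5.5 Proof of Lemma 3 and Theorem 2

**Lemma 3.** We approximate the kernel by polynomials away from its singularity, as in the multipole method of Greengard and Rokhlin (1987).

Put $l=\lceil3\log_2J\rceil$ and $v=A_sw$. Subdivide dyadically towards the jumps of $s$. This splits $\mathbb T$ into a set $U$ of measure $O(kl^4/J)$ and $O(kl)$ arcs $I$ satisfying
$$l^4/J\le|I|\le\operatorname{dist}(I,\text{jumps}).$$
On such an arc, let $s_I$ be the value of $s$. The formula for the Dirichlet kernel gives $v(x)=\operatorname{Im}\{e^{2\pi idx}H(x)\}$, where
$$H(z)=\int\{\cot\pi(z-y)+i\}\,e^{-2\pi idy}\{s_I-s(y)\}w(y)\,dy .$$
On the disc of radius $|I|$ about the center of $I$, this function is analytic and bounded by $CJ\|w\|$. Its Taylor polynomial $Q$ of degree $l$ approximates it on $I$ within $CJ^{-2}\|w\|$.

On $I$, we have $\sup|Q|\le Cl|I|^{-1/2}\|1_IQ\|$. A polynomial of degree $O(l)$ also has variation at most $Cl$ times its supremum. Integration by parts therefore gives
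$$\Big|\int_Ie^{4\pi idx}Q^2\Big|\le\frac Cl\|1_IQ\|^2,\qquad\Big|\int_Ife^{2\pi idx}Q\Big|\le Cl^2[f]_d\|1_IQ\| .$$
For large $J$, the first bound implies $\|1_IQ\|\le2\|1_I\operatorname{Im}(e^{2\pi idx}Q)\|$. Summing the second bound by Cauchy–Schwarz gives at most
$$C\sqrt k\,l^{5/2}[f]_d\big(\|v\|+J^{-2}\|w\|\big).$$
The set $U$ and the Taylor remainders contribute at most $C\|f\|_\infty(l^2\sqrt{k/J}\,\|v\|+J^{-2}\|w\|)$. $\Box$

**The size of $\mathscr B$.** The seminorm $[\cdot]_d$ is translation invariant, so $[h*f]_d\le\|h\|_1[f]_d$. Integration by parts gives $[mf]_d\le C[f]_d$.

Let $f$ be the error of the best uniform approximation to $q_0$ from $V_N$. Then $\|f\|_\infty\le\delta:=CN^{-\beta}$. For $N\le d\le2N$ we have $r=f-\Pi f$, and so $[r]_d\le C(\log N)[f]_d$.

For any arc $I$, Parseval's identity gives
$$\sum_d|I|^{-2}\Big|\int_Ife^{2\pi idx}\Big|^4\le|I|^{-2}(\delta|I|)^2\,\delta^2|I|=\delta^4|I| .$$
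Every arc $I$ consists of dyadic arcs of length at least $1/N$, at most four of each length, and a remainder of measure at most $C\min(|I|,1/N)$. Hence $[f]_d$ is at most a constant times the sum of $\delta N^{-1/2}$ and the corresponding supremum over these dyadic arcs. Summing the last display over dyadic arcs yields
$$\sum_{N\le d\le2N}[f]_d^4\le CN^{-4\beta}\log N .$$
If $2d\in\mathscr B$, then $[f]_d\ge cN^{-1/2}(\log N)^{-5}$. There are at most $CN^{2-4\beta}(\log N)^{21}$ such $d$ in this range. Summing over dyadic ranges proves the count.

**Dimensions outside $\mathscr B$.** Let $J\notin\mathscr B$. For both $f=r$ and $f=K*(mr)$, Lemma 3 gives
$$|\langle f,A_sw\rangle|\le\frac C{\log J}\sqrt{k/J}\,\big(\|A_sw\|+\|w\|/J\big).\tag{5.20}$$
Take $f=r$ and $s=2\cdot1_E-1$. This shows that $\|\Pi(1_Er)\|=o(J^{-1/2})$, uniformly over arcs $E$. Since $m=m(0)+\int_0^1m'(y)1_{[y,1]}\,dy$, it follows that $\|\Pi(mr)\|=o(J^{-1/2})$.

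Because $\beta>1/4$, we also have $\|r\|_\infty^2=o(J^{-1/2})$. Finally, $J\le c_1n^{2/3}$ gives $J/n\le c_1^{3/2}J^{-1/2}$. By (3.1),
$$\|\bar g-q_1\|+\|\bar\xi-2K*(mr)\|\le\{o(1)+Cc_1^{3/2}\}J^{-1/2}.$$
Together with (5.20), this proves (3.2) and (3.3) for small $c_1$ and large $J$. Lemma 2 completes the proof. $\Box$

### 5.6 Proof of Theorem 3 and Corollary 1

Here $m=1$ and $p_0=q_0^2$. We choose large constants $L$, $a$ and $i_0$, in that order. The constants $c,C$ and those in $O(\cdot)$ do not depend on these choices. Estimates are asserted for $J$ sufficiently large in terms of them.

**Step 1: The density.** Let $\alpha=\min(1/2,\,1-2\beta)$. Fix a smooth $\chi$ supported in $(-1,1)$, with $0\le\chi\le1$ and $\chi(0)=1$. For $i\ge i_0$, put $N_i=2^i$ and $H_i=L^2N_i^\alpha$. For $1\le j\le\lceil N_i^{2\alpha}/H_i\rceil$, define
$$x_{ij}=\frac i3+\frac{jL}{H_i},\qquad\lambda_{ij}=N_i+(\sqrt L+j)H_i .$$
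Let $W_{ij}$ be the periodization of the wave packet
$$\chi\big(H_i(x-x_{ij})\big)\cos2\pi\lambda_{ij}(x-x_{ij}).$$
For fixed $i$, these packets have disjoint supports within $3/L$ of $i/3$, and $N_i\le\lambda_{ij}\le3N_i$. Set
$$q_0=Z^{-1}\Big(1+a\sum_{i\ge i_0}N_i^{-\beta}\sum_jW_{ij}\Big),$$
where $Z$ is chosen so that $\|q_0\|=1$.

The $i$th block is bounded by $aN_i^{-\beta}$, and its derivative by $CaN_i^{1-\beta}$. Hence $q_0$ is $\beta$-Hölder. For large $i_0$ we have $\|q_0-1\|_\infty\le1/L$, so Assumption A holds. The set
$$\mathscr B'=\bigcup_{i\ge i_0}\{2d:\ N_i\le d<N_i+N_i^{2\alpha}\}$$
satisfies (i).

Fix $2d\in\mathscr B'$ and its block $i$, and write $N=N_i$, $H=H_i$. Choose $j$ with $\sqrt LH<\lambda_{ij}-d\le(\sqrt L+1)H$. Put
$$W=W_{ij},\qquad I=[x_{ij},x_{ij}+1/H],\qquad\delta=aN^{-\beta}/Z,\qquad\sigma=\delta H^{-1/2}.$$
We take $a\ge L^2$ and $a^2\ge L^2l^{2\beta+1}$. Then
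$$J^{-1/2}\le C\sigma/L,\qquad J/n\le C\delta^2/L^2.\tag{5.21}$$

**Step 2: The deterministic terms on $I$.** A packet with parameters $H',\lambda'$ has $v$th Fourier coefficient bounded by
$$C_bH'^{-1}\big(1+\big||v|-\lambda'\big|/H'\big)^{-b}\qquad\text{for every }b>0.$$
This has three consequences.

- The constant term and the blocks $i'\le i-3$ sum to a bounded $q_{\rm lo}\in V_{\lfloor d/2\rfloor}$, up to a uniform error $o(\delta)$.
- The blocks $i'\ge i+3$ contribute $o(\delta)$ uniformly to $\Pi q_0$ and to $K*q_0$.
- We have $\|\Pi W\|_\infty\le C/L$ and $\|K*W-W\|_\infty=o(1)$.

Every remaining packet $W'$ is supported at distance at least $cL/H$ from $I$. Integrating by parts twice in the Dirichlet integral gives, on $I$,
$$|\Pi W'|\le CL^{-1}(1+|\lambda'-d|/H)^{-2}.$$
These bounds sum to $O(1/L)$, because frequencies within each of the five blocks are $cH$-separated. The convolution of $K$ with the sum of these packets is $o(1)$ on $I$. Therefore
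$$q_1=q_{\rm lo}+O(\delta/L),\qquad K*r=\delta W+O(\delta/L)\qquad\text{on }I.\tag{5.22}$$

The function $1_IW$ has one jump, of size one. Integration by parts shows that its Fourier coefficients have modulus at least $c/(\sqrt LH)$ for $d-\sqrt LH\le v\le d$. Thus
$$\|\Pi(1_IW)\|^2\ge c/(\sqrt LH).\tag{5.23}$$

**Step 3: The random terms on $I$.** Regard $\zeta$ in Lemma 1(b) as fixed. By monotonicity, $w=\bar g-q_1$ is the unique solution in $V$ of
$$\Pi\{p_0\,\omega(q_1+w)-q_1-w+\zeta\}=0 .$$
For uniformly small $w$, this equation reads
$$w=\tfrac12\Pi\Big\{\frac{(r-w)^2}{q_1+w}+\zeta\Big\}.$$
The norm of $\Pi$ on $\mathbb L^\infty$ is $O(\log J)$, so the right side maps the ball $\|w\|_\infty\le J^{-3\beta/2}$ into itself. Brouwer's theorem gives $\|\bar g-q_1\|_\infty=o(\delta)$. By (5.10), also $\|\bar\xi-2K*r\|_\infty=o(\delta)$.

Multiplication by $1_I$ on $V_{2d}$ has squared Hilbert–Schmidt norm $(2J+1)/H$. By (C2),
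$$\|1_Ig^\circ\|^2+\|1_I\xi^\circ\|^2\le CJ/(Hn)$$
with probability at least $1-2e^{-J/H}$. Hence, with probability tending to one, $\|g-q_0\|_\infty=o(1)$, (5.2)–(5.4) hold, and
$$\|1_I(g-q_{\rm lo})\|+\|1_I(\xi-2\delta W)\|\le C\sigma/L.\tag{5.24}$$

**Step 4: Reversing the sign on $I$.** Put $s=1-2\cdot1_I$ and $y=\Pi(s\xi)=-2\Pi(1_I\xi)$. By (5.23) and (5.24),
$$c\sigma^2/\sqrt L\le\|y\|^2\le C\sigma^2 .$$
For a small constant $t$, set $q=\Pi(sg)+ty$ and $v=sq-g$.

Only frequencies of $1_I$ beyond $d/2$ contribute to $\Pi^\perp(1_Iq_{\rm lo})$, so this function has norm $O(J^{-1/2})$. By (5.21) and (5.24), $\|\Pi^\perp(1_Ig)\|\le C\sigma/L$. Therefore
$$\|v\|\le t\|y\|+C\sigma/L.\tag{5.25}$$
Since $\xi\perp V$,
$$\langle\xi,v\rangle=\langle y,q\rangle=t\|y\|^2+2\int_I\xi g-4\langle1_I\xi,\Pi^\perp(1_Ig)\rangle .$$
The bounded function $\xi q_{\rm lo}$ has no frequencies of modulus below $d/2$. By Bohr's inequality, its integral over any arc is $O(1/J)$. Using (5.24) again, we obtain
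$$\langle\xi,v\rangle=t\|y\|^2+O(\sigma^2/L).\tag{5.26}$$

**Step 5: Moving the zeros away from the observations.** Let $U$ be the union of the cells on which $\min|q|\le1/4$. Since $\big||q|-g\big|\le|v|$, (5.1) and Proposition 2 give $|U|\le C\|v\|^2$.

Let $w\in V$ be the Fejér mean of $1_U$ of degree $d$. Then $0\le w\le1$, $w\ge c$ on $U$, and $\|w\|^2\le\|w\|_1=|U|$. Averaging over $z\in[0,1/8]$, we can choose $\tilde q=q+zw$ such that
$$\mathbb P_n\{1_U\log^+(1/|\tilde q|)\}\le C|U| .$$
Outside $U$, we have $|\tilde q|\ge1/8$.

Put $\tilde v=s\tilde q-g$ and $\tilde u=|\tilde q|-g$, so that $\|\tilde u\|\le\|\tilde v\|\le C\|v\|$. By (5.1) and Proposition 2, $\mathbb P_n\tilde u^2\le C\|v\|^2$. The choice of $z$ then gives $\mathbb P_n\phi(\tilde u/g)\le C\|v\|^2$.

Wherever $s\tilde q<0$, we have $|\tilde v|=|\tilde q|+g$. Hence $\big\||\tilde q|-s\tilde q\big\|_1\le C\|v\|^2$. Proposition 2 and (5.3) now give $\eta(\tilde u)=\langle\xi,v\rangle+O(\|v\|^2)$. By (5.4), (5.25) and (5.26),
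$$M(\tilde q)-M(g)\ge(2t-Ct^2)\|y\|^2-C\sigma^2/L>0,$$
provided that $t$ is small and then $L$ is large.

Since $|I|\le L^{-2}$, we have $\|\tilde q-1\|\le C/L$, and so $\tilde q/\|\tilde q\|\in\mathscr Q_J$. For every nonnegative $q_+\in\mathscr Q_J$, (2.1) and (5.4) give $M(q_+)\le M(g)$. Using $\log x\le x-1$, we conclude that
$$\ell_n(\tilde q/\|\tilde q\|)\ge M(\tilde q)+1>M(q_+)+1=\ell_n(q_+).$$
This proves Theorem 3. $\Box$

**Corollary 1.** The positive assertions follow from Theorems 1 and 2 and the Borel–Cantelli lemma, since $1/(2\beta+1)<2/3$ when $\beta>1/4$. Each dimension $J$ corresponds to $O(J^{2\beta})$ sample sizes. The exceptional sample sizes with $J\le N$ thus number $O(N^{2-2\beta}(\log N)^{22})=o(N^{2\beta+1})$, so they have density zero. The negative assertions follow from Theorem 3, applied with $3l$ in place of $l$. $\Box$
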